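# How Much Play Must Be Observed?

Claude

*Autonomous unpublished manuscript*

## Improving Rules for Arbitrary Multi-Decision Tasks

**Abstract**

Individuals repeatedly face a decision tree with unknown chance probabilities and payoff distributions. They revise their strategies after seeing the play and payoff, but not the strategy, of $k$ others. For every tree and every $k$ we determine whether some behavioral rule is strictly improving. If one action can lead to either of two decisions, each of which can lead to a further decision, then no finite $k$ is enough. In every other tree such a rule exists if and only if $k$ is at least an explicit index of the tree. If a strict gain is required only when all strategies are present, then one observation per decision suffices in every tree and leads to efficient play. In repeated two-action interactions, more than half that many are necessary.

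*Keywords:* imitation, observed play, strictly improving rule, sample size, extensive form, replicator dynamic.

*JEL classification:* C72, C73, D83.

## 1 Introduction

A standard justification of evolutionary dynamics in economics is that people imitate success. Schlag (1998) made this precise for a single decision. One observation per round suffices for a rule that is *strictly improving*: whatever the payoff distributions, average payoffs never fall, and they rise unless all strategies in use are equally good. Schlag (1999) and Hofbauer and Schlag (2000) consider larger samples.

In an extensive form, strategies cannot be observed. One sees only a path through the tree. Cressman and Schlag (1998) asked whether suitable rules can overcome this loss of information. With one observation per round, they found strictly improving rules for unrelated decisions (Parallel Bandits) and showed that none exist for two decisions in sequence (the Centipede Bandit). See also Cressman (2003). Their results leave open whether the difficulty lies in the single observation or in observing play as such. Since a strategy can be pieced together from finitely many plays, one might expect a large enough sample to be as good as seeing strategies.

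We show that this expectation is false, and we settle the existence question for every finite tree and every sample size. The model is that of Cressman and Schlag, except that each individual samples $k$ others and strict gains are required only when every branch of nature has positive probability. The lower bounds apply to all rules, imitative or not.

Section 3 identifies the obstruction. A *fork* is an action after which nature can select either of two decisions, each of which can be followed by a further decision. In a tree with a fork there is no strictly improving rule, however large the sample (Theorem 1). Three rounds of interaction with a responding opponent already produce a fork. In such games, no rule based on finitely many observed plays generates the replicator dynamic, or any other monotone dynamic, for all payoff distributions.

Section 4 shows that forks are the only obstruction and finds the exact sample size (Theorem 2). It is an index $\kappa$ that can be read off the tree. The index equals one precisely for Parallel Bandits, and it equals two for centipedes of any length. It can be arbitrarily large even when a single play can reveal everything that matters about a strategy.

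Section 5 considers the weaker requirement of a strict gain when all strategies are present. This can be met in every tree, with one observation per decision, by a rule that also leads to efficient play (Theorem 3). For repeated two-action interactions this number is optimal within a factor of two (Theorem 4).

Section 6 concludes and discusses further literature. The Appendix contains the proof of Theorem 2.

## 2 Multi-Decision Tasks

A *tree* has finitely many decisions (at least one) and endnodes. Each decision $v$ has at least two actions. A pair $e=va$ of a decision and one of its actions is a *move*. At the start, and after each move, nature selects a *successor*, which is a decision or an endnode. Let $C(e)$ be the set of decisions among the successors of $e$.

We assume that $e$ has at least two successors if $C(e)\neq\emptyset$. This is a normalization. A decision that surely follows a move can be merged with the preceding decision, and a rule for either tree translates into a rule for the other.

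A *task* specifies nature's probabilities and, at each endnode, a payoff distribution with finite support in $[0,1]$. It is *regular* if every branch of nature has positive probability. A *strategy* specifies an action at each decision. A *play* is a path from the start to an endnode. The *state* $p$ is the distribution of strategies in an infinite population. It is *interior* if all strategies are present, and $\pi(p)$ denotes its average payoff.

In each round every individual faces the task. He then sees the plays and payoffs of $k$ independently sampled individuals. A *rule with $k$ observations* maps his own strategy, play and payoff, together with the $k$ sampled plays and payoffs, into a lottery over next strategies. It may depend on the tree but not on the task. Everyone uses the same rule, which determines the next state $p'$. A rule is *play-wise imitating* if it changes strategies only by pasting sampled actions into them.

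**Definition 1** *A rule is* improving *if $\pi(p')\ge\pi(p)$ in every regular task and every state. It is* strictly improving *if, in addition, the inequality is strict whenever two strategies present have different expected payoffs.*

By continuity, an improving rule also satisfies the weak inequality in tasks that are not regular.

We use the sequence form (von Stengel, 1996). A strategy *holds* the move $e$ if it prescribes $e$ and all moves on the path to $e$. Let $y(e)$ be the share of the population that holds $e$. For a decision or endnode $h$, let $y(h)$ be the share that holds the last move before $h$, with $y(h)=1$ if there is none. Let $q(h)$ be the product of nature's probabilities on the path to $h$, and put $q(va)=q(v)$. A random play passes a node or move $h$ with probability
$$\mu(h)=q(h)\,y(h).$$
Having reached $v$, it makes the move $va$ with probability $x(va)=y(va)/y(v)$. Both the distribution of sampled plays and the average payoff depend on $p$ only through $y$.

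**Definition 2** *A move $e$ is* continuing *if $C(e)\ne\emptyset$. A decision is* final *if it has no continuing move. A move $e$ is a* fork *if $C(e)$ contains two decisions that are not final. A move is* free *if it is the only continuing move at its decision.*

*Let $d(e)$ be the largest number of non-free moves after $e$ that one strategy can hold. The* index *of the tree is*
$$\kappa=1+\max_{v}\ \max_{a\neq b}\ \big[d(va)+d(vb)\big].$$

**Example 1** All decisions in (b)–(d) have two actions, and $n\ge2$.

(a) In a *Parallel Bandit* all decisions are final. These are exactly the trees with $\kappa=1$.

(b) A *centipede* has $n$ decisions in a row, the last of which is final. At each earlier decision, $D$ ends the task, while after $A$ nature selects an endnode or the next decision. The moves $A$ are free, so $\kappa=2$. The Centipede Bandit is the case $n=2$.

(c) Modify (b) so that after each $D$ nature selects an endnode or a new final decision. There is still no fork, and a single play can still reveal all moves that a strategy holds. However, no move is free, and $\kappa=n+1$.

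(d) In the *$n$-stage tree* $T_n$ the individual acts $n$ times, and each action is followed by one of two responses, which he sees. The tree $T_2$ has no fork and $\kappa=5$. For $n\ge3$ both first-stage moves are forks.

## 3 Tasks with a Fork

We begin with three restrictions on improving rules that hold in every tree. A task, regular or not, is *fair* if every endnode pays $0$ or $1$ with probability $1/2$ each.

**Lemma 1** *Under an improving rule, $y$ does not change in a fair task. Consequently, in any task with payoffs in $\{0,1\}$, a move that nobody holds is not adopted.*

**Proof.** Fix a state and positive probabilities for nature. Let endnode $z$ pay $1$ with probability $\frac12+\varepsilon\theta_z$ and $0$ otherwise. Let $\Delta_\varepsilon(z)$ be the resulting change in $y(z)$. Since $\sum_z q(z)y(z)=1$ in every state, the change in average payoffs is
$$\varepsilon\sum_z q(z)\,\theta_z\,\Delta_\varepsilon(z)\ \ge\ 0 .$$
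Divide by $\varepsilon>0$ and let $\varepsilon\to0$. As $\theta$ is arbitrary, $\Delta_0(z)=0$ for all $z$. The values $y(z)$ determine $y$, so $y$ is unchanged. Continuity extends this to all fair tasks.

For the second claim, whatever can be observed in a task with payoffs in $\{0,1\}$ can also be observed in the fair task with the same probabilities for nature. ■

An *observation* will mean the individual's own play and $k$ sampled plays, all with payoffs in $\{0,1\}$. It *visits* a decision if one of these $k+1$ plays does. We say that it *can change $e$* if, for some own strategy compatible with the own play, the rule makes the individual begin or cease to hold $e$ with positive probability.

**Lemma 2** *Under an improving rule, an observation that can change $e$ visits every decision in $C(e)$.*

**Proof.** Suppose that $u\in C(e)$ is not visited. An individual with strategy $s$ who begins to hold $e$ also begins to hold some move $uc$. Each sampled play can be generated by a strategy that does not choose $c$ at $u$. In a state made up of these strategies and $s$, nobody holds $uc$. Yet $uc$ would be adopted in a regular fair task, contrary to Lemma 1. So nobody begins to hold $e$ unless $u$ is visited.

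Now take an interior state and a fair task in which only the branch to $u$ has probability zero. Nobody begins to hold $e$, so by Lemma 1 nobody ceases to hold it. Every observation that does not visit $u$ has positive probability here. ■

The first paragraph extends the argument for Theorem 7 of Cressman and Schlag (1998). The lemma also explains why Definition 1 refers to regular tasks. If a strict gain were required even when $u$ has probability zero, it would fail for every $k$ in every tree with a continuing move.

The next restriction is much stronger. It arises because no sample reveals how actions in different branches are correlated within strategies.

**Lemma 3** *Under an improving rule, suppose that an observation can change $e$. Then, for all but at most one $u\in C(e)$, it visits every decision after $u$.*

**Proof.** Suppose that $u_1\ne u_2$ lie in $C(e)$ and that, for $i=1,2$, some decision $w_i$ after $u_i$ is not visited. Let $f_i$ be the move with $w_i\in C(f_i)$. Take an interior state $p$ and a fair task in which only the branches to $w_1$ and $w_2$ have probability zero. Let $\psi(s)$ be the probability that an individual with strategy $s$ holds $e$ in the next round.

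Let $s$ hold $e$. Obtain $s_i$ from $s$ by changing actions on the path from $u_i$ to $f_i$ so that $s_i$ holds $f_i$. Obtain $s_{12}$ by making both changes. Add a small mass $\varepsilon$ to each of $s$ and $s_{12}$, and remove it from each of $s_1$ and $s_2$. This leaves $y$, and hence the function $\psi$, unchanged. Applying Lemma 1 to both states gives
$$\psi(s)+\psi(s_{12})=\psi(s_1)+\psi(s_2).$$
By Lemma 2, holders of $f_1$ or $f_2$ keep that move, and so keep $e$. Thus $\psi(s_1)=\psi(s_2)=\psi(s_{12})=1$, which gives $\psi(s)=1$.

Hence nobody ceases to hold $e$. By Lemma 1, nobody begins to hold it. But the given observation has positive probability in this task and state, a contradiction. ■

**Theorem 1** *Suppose that the tree has a fork. Then there are a regular task, a best strategy $s'$ and an inferior strategy $s$ with the following property. Under any improving rule with any number of observations, average payoffs stay constant forever in a population that initially uses only $s$ and $s'$. In particular, there is no strictly improving rule.*

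**Proof.** Let $e=va$ be a fork and let $u_1,u_2\in C(e)$ be distinct decisions that are not final. Choose a continuing move $f_i$ at $u_i$. Let $s$ hold $e$ but neither $f_1$ nor $f_2$. Let $s'$ differ from $s$ only at $v$. Endnodes after $e$ pay $0$ and all others pay $1$, so the average payoff is $1-q(v)y(e)$.

By Lemma 1, nobody ever holds $f_1$ or $f_2$. The decisions in $C(f_1)$ and $C(f_2)$ are therefore never visited. By Lemma 3, $y(e)$ never changes. ■

**Remark 1** Finite additional memory does not help, provided improvement is required from every joint distribution of strategies and memories. The proofs apply with individuals classified by strategy and memory. The same holds for the lower bounds below.

**Remark 2** In a game with perfect recall against other populations, a player faces a task whose decisions are his information sets. Monotone and sign preserving dynamics strictly raise his population's average payoff against the current opponents unless all strategies present tie (Cressman and Schlag, 1998, Remark 7). Consider three rounds against an opponent who responds to each action. By Theorem 1, no rule generates such a dynamic for all payoff distributions and all opposing behavior. Changing the speed of the dynamic, or identifying states with the same $y$, does not affect this conclusion.

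With simultaneous moves, as in the game form of the repeated Prisoners' Dilemma, nature's probabilities must agree across the actions at a decision. The conclusion then holds from four rounds on. In the proof of Lemma 3, take $w_i$ to be a fourth-round decision after the unused second-round move at $u_i$. Giving probability zero to the opponent's last action before $w_i$ affects only plays through that unused move, so the argument is unchanged.

## 4 Tasks without a Fork

**Theorem 2** *Suppose that the tree has no fork. A strictly improving rule with $k$ observations exists if and only if $k\ge\kappa$. The rule can be chosen to be play-wise imitating.*

The proof is in the Appendix. The Centipede Bandit illustrates the construction. An individual who played $D$ considers switching only if his first sampled play chose $A$ and his second reached the last decision. He then switches with probability equal to the payoff of the first, and copies the last action of the second. An individual who played $A$ considers switching only if his own play reached the last decision, his first sampled play chose $A$ and his second chose $D$. He switches with probability equal to the payoff of the second.

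The two situations are equally frequent in the population. The net flow toward $A$ is therefore proportional to its payoff advantage. Moreover, both those who arrive and those who leave are representative of the users of $A$. Switching with probability equal to an observed payoff is Schlag's (1999) Proportional Observation Rule. The additional plays serve to balance the two flows.

Necessity is the harder part. Example 1(c) shows that it is not enough to count the plays needed to reveal a strategy. By Lemma 2, the holders of a continuing move may be unable to leave it. Their presence distorts the sampled payoffs, and we show that removing each such distortion costs one observation.

**Corollary 1** *The following statements about a tree are equivalent.*

*(i) It has no fork.*

*(ii) For some $k$ there is a strictly improving rule.*

*(iii) For some $k$ there is an improving rule under which, in every regular task, the set of states using only best strategies is asymptotically stable.*

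**Proof.** By Theorem 1, a fork excludes (ii) and (iii). By Theorem 2, (i) implies (ii). Assume (ii). Since $\pi$ is linear and never falls, trajectories that start near the set stay near it. At a limit point of a trajectory, $\pi$ does not rise, so all strategies present have the same payoff. If the initial average payoff exceeds the payoff of every inferior strategy, this common payoff is maximal. ■

## 5 Interior States and Long-Run Outcomes

Definition 1 follows the formal definition of Cressman and Schlag. Their introduction mentions a weaker one. Call an improving rule *strictly improving in the interior* if it meets the strictness requirement at interior states. Let $N$ be the number of decisions.

**Theorem 3** *Every tree has a play-wise imitating rule with $N$ observations that is strictly improving in the interior. In every regular task, the share of best strategies under this rule converges to one from every interior state.*

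**Proof.** Assign one sampled play to each decision. If some play misses its decision, do nothing. Otherwise draw a decision $v$ uniformly. With probability equal to the payoff of the play assigned to $v$, revise at $v$ and at all decisions after $v$, pasting at each the action of the play assigned to it.

All plays visit their decisions with probability $G=\prod_u\mu(u)$. If $G=0$, nothing changes. Let $G>0$, and let $Q(h)$ be the expected payoff of a random play given that it passes $h$. Put $A(va)=Q(va)-Q(v)$, with $A(va)=0$ if nobody holds $va$.

Given that all plays visit their decisions, the actions taken there are independent draws from $x$. If $v$ is drawn and $f$ equals or follows $va$, the share holding $f$ therefore becomes $y(f)(1-Q(v))+y(f)Q(va)$. Hence
$$y'(f)=y(f)\Big[1+\frac GN\sum_{e\preceq f}A(e)\Big],\tag{1}$$
where the sum covers $f$ and the moves before it. Since $\sum_a\mu(va)A(va)=0$ for each $v$,
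$$\pi(p')-\pi(p)=\frac GN\sum_e\mu(e)Q(e)A(e)=\frac GN\sum_e\mu(e)A(e)^2 .$$
This vanishes only if all strategies present tie. As $G>0$ at interior states, the first claim follows.

Now start from an interior state. Since $|A(e)|<1$, the bracket in (1) lies in $(0,2)$, so $y$ stays positive. If $\sum_tG_t$ were finite, every $y_t(f)$ would have a positive limit by (1). So would $G_t$, which is impossible. Thus $\sum_tG_t=\infty$.

We show by backward induction that each $Q_t(v)$ converges to the best payoff attainable from $v$. If this holds after $v$, then each $Q_t(va)$ converges to the best payoff $Q^*(va)$ attainable after $va$. Suppose $Q^*(va)<Q^*(vb)$. By (1), in all late rounds the ratio $x(va)/x(vb)$ is multiplied by at most
$$1-\frac{G_t}{2N}\big(Q_t(vb)-Q_t(va)\big).$$
Hence $x_t(va)\to0$, which completes the induction. Average payoffs therefore converge to their maximum. ■

In the Centipede Bandit, $N=\kappa=2$, and $G=0$ only if everyone plays $D$. There a second observation yields a rule that is both strictly improving and efficient in the long run. In large trees the rule needs many observations, and this cannot in general be avoided.

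**Theorem 4** *In $T_n$, which has $N=(4^n-1)/3$ decisions, every rule that is strictly improving in the interior uses at least $(N+1)/2$ observations.*

**Proof.** We claim that an observation that can change a move $e$ of stage $i<n$ visits at least $\ell_i$ final decisions after $e$, where
$$\ell_{n-1}=2,\qquad \ell_i=4^{\,n-i-1}+\ell_{i+1}.$$
For $i=n-1$ this is Lemma 2. For smaller $i$, Lemma 3 shows that all $4^{n-i-1}$ final decisions after one member of $C(e)$ are visited. The observation can also change a move at the other member. This proves the claim, and $\ell_1=(4^{n-1}+2)/3$.

Let the payoff be $1$ after one first-stage move and $0$ after the other. A strict gain requires an observation that can change both of these moves. Each play visits one final decision, so $k\ge2\ell_1-1=(N+1)/2$. ■

## 6 Conclusion

The shape of the tree decides whether observed play can support strict improvement. Without a fork, exactly $\kappa$ observations are needed. With a fork, any rule that never lowers average payoffs must sometimes leave an inferior strategy in place, even though a best strategy is in use and can be seen in full. Requiring strict gains only at interior states restores existence, at a cost that in $T_n$ is exponential in the number of stages.

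We have not determined the exact sample size for this weaker requirement in general trees. Nor have we selected undominated rules among the strictly improving ones.

Börgers, Morales and Sarin (2004) study the analogous property, absolute expediency, for an individual who faces one decision and stores a mixed strategy. Gatti, Panozzo and Restelli (2013) give a replicator dynamic in sequence form, of which (1) is a relative. The update (1) is also close to the conservative policy iteration of Kakade and Langford (2002). Sampling one role model per component of a strategy appears in Arigapudi et al. (2022). None of these papers concerns the existence of improving rules under observed play. The principle that the degree of a polynomial bounds the sample needed to realize it as an expectation goes back to Halmos (1946). Our lower bound needs more than a degree count, because an individual's knowledge of his own strategy makes flows rational functions of the distribution of plays.

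## A Proof of Theorem 2

Throughout, the tree has no fork.

### A.1 Sufficiency

**Routes.** A *route* from $v$ is a sequence of moves $\rho=(e_0,\dots,e_m)$ such that

- $e_0$ is a move at $v$;
- for $j\ge1$, $e_j$ is a move at the unique non-final decision $v_j\in C(e_{j-1})$;
- all decisions in $C(e_m)$ are final.

Let $H(\rho)$ be the set of final decisions in $C(e_0)\cup\dots\cup C(e_m)$. A strategy that can reach $v$ follows exactly one route $\rho$ from $v$. Its payoff from $v$ on is determined by $\rho$ and its actions at $H(\rho)$.

Let $B(\rho)$ consist of $e_0$ and the non-free moves of $\rho$. The *targets* of $\rho$ are the elements of $B(\rho)\cup H(\rho)$. Moves at final decisions are not free, so there are at most $1+d(e_0)$ targets. One target is designated the *anchor*: a decision in $C(e_m)$ if there is one, and $e_m$ otherwise. A play that passes the anchor makes all moves of $\rho$.

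Fix a regular task and a state. Let $\Gamma(\rho)$ be the product of $\mu$ over the targets. Call $\rho$ *live* if $y(e_m)>0$, which is equivalent to $\Gamma(\rho)>0$. For a live route, let $\pi(\rho)$ be the expected payoff from $v$ of following $\rho$ and choosing according to $x$ at $H(\rho)$.

**Scores.** Suppose that one play is assigned to each target and that each passes its target. Go through the moves in $B(\rho)$ in order. Stop at the first whose play does not visit the decision of the next move in $B(\rho)$, or else at the last. The payoff of that play is the *score* of $\rho$.

For independent random plays, the score is the payoff of a spliced play that makes the moves in $B(\rho)$ when it reaches their decisions and follows $x$ elsewhere. Such a play can deviate from $\rho$ by an action only where $e_j$ is free and $j\ge1$. It then makes a move $c\ne e_j$ that is not continuing. Call the route $\sigma=(e_0,\dots,e_{j-1},c)$ a *truncation* of $\rho$. Define
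$$\lambda(\rho)=\prod_{j\ge1,\ e_j\text{ free}}x(e_j),\qquad \lambda_\rho(\rho)=\lambda(\rho),\qquad\lambda_\rho(\sigma)=\lambda(\sigma)\,x(c).$$
Then the expected score is
$$\tilde\pi(\rho)=\sum_\sigma\lambda_\rho(\sigma)\,\pi(\sigma),\tag{2}$$
where $\sigma$ ranges over $\rho$ and its live truncations. The weights sum to one.

For each such $\sigma$,
$$\Gamma(\rho)\,\lambda_\rho(\sigma)^2\le\lambda(\rho)\,\Gamma(\sigma)\,\lambda(\sigma).\tag{3}$$
This is an equality for $\sigma=\rho$. For a truncation write $\Gamma(\sigma)=\Gamma_0\,\mu(v_j)x(c)$, where $\Gamma_0$ is the product over the targets of $\sigma$ other than $c$. These are targets of $\rho$, and the anchor of $\rho$ is not among them. Hence
$$\Gamma(\rho)\le\Gamma_0\,\mu(v_j)\prod_{i\ge j}x(e_i)\le\Gamma_0\,\mu(v_j)\frac{\lambda(\rho)}{\lambda(\sigma)} .$$
Multiplying by $\lambda(\sigma)^2x(c)^2$ and using $x(c)\le1$ gives (3).

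**Comparing two routes.** Let $\rho$ and $\rho'$ start with different moves at the same decision $v$. Assign the own play to the anchor of $\rho$. Assign distinct sampled plays, in a fixed order, to the other targets of $\rho$ and to all targets of $\rho'$. This takes at most $\kappa$ sampled plays. The rule $F_{\rho\rho'}$ has two steps.

1. For each $u\in H(\rho)$ whose assigned play visits $u$, paste that play's action at $u$.
2. If every assigned play passes its target, then switch with probability equal to the score of $\rho'$. To switch, paste the moves of $\rho'$ and, at each $u\in H(\rho')$, the action of the play assigned to $u$.

This rule is play-wise imitating. Step 1 does not change $y$. It does nothing at the anchor, and at any other $u$ it replaces the action by a draw from $x$, independently of the individual's strategy.

The mass that switches in Step 2 is $\Gamma(\rho)\Gamma(\rho')\tilde\pi(\rho')$. A switching individual follows $\rho$, because his own play passed the anchor. After Step 1 his actions at $H(\rho)$ are those of the assigned plays. These actions, and the ones he adopts at $H(\rho')$, are distributed according to $x$ and are independent of the score of $\rho'$. His expected gain is therefore $q(v)(\pi(\rho')-\pi(\rho))$.

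For the pair $\alpha=\{\rho,\rho'\}$, the changes in average payoff under $F_{\rho\rho'}$ and $F_{\rho'\rho}$ thus add up to
$$g_\alpha=q(v)\,\Gamma(\rho)\Gamma(\rho')\,\big(\pi(\rho')-\pi(\rho)\big)\big(\tilde\pi(\rho')-\tilde\pi(\rho)\big).$$
Define also
$$E_\alpha=q(v)\,\Gamma(\rho)\Gamma(\rho')\,\lambda(\rho)\lambda(\rho')\,\big(\pi(\rho')-\pi(\rho)\big)^2 .$$
Both quantities are zero if either route is not live.

**Mixing the comparisons.** Let $K$ be the number of pairs in the tree. Let $\phi(\alpha)$ count the free moves in the two routes of $\alpha$, excluding their first moves. By (2),
$$\tilde\pi(\rho')-\tilde\pi(\rho)=\sum_{\sigma,\sigma'}\lambda_\rho(\sigma)\lambda_{\rho'}(\sigma')\big(\pi(\sigma')-\pi(\sigma)\big).$$
The term with $\{\sigma,\sigma'\}=\alpha$ contributes $E_\alpha$ to $g_\alpha$. Any other $\beta=\{\sigma,\sigma'\}$ has $\phi(\beta)<\phi(\alpha)$. By (3), applied to both routes, its contribution is at most $\sqrt{E_\alpha E_\beta}$ in absolute value. Since $\sqrt{E_\alpha E_\beta}\le E_\alpha/(2K)+KE_\beta/2$,
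$$g_\alpha\ge\frac12E_\alpha-\frac K2\sum_{\beta:\ \phi(\beta)<\phi(\alpha)}E_\beta .$$
With $\varepsilon=1/(2K^2)$ it follows that
$$\sum_\alpha\varepsilon^{\phi(\alpha)}g_\alpha\ \ge\ \frac14\sum_\alpha\varepsilon^{\phi(\alpha)}E_\alpha .\tag{4}$$

Our rule draws a pair $\alpha$ with probability proportional to $\varepsilon^{\phi(\alpha)}$, orders it by a fair coin, and applies the corresponding comparison. The rule depends only on the tree. By (4) it is improving.

If average payoffs do not rise, then $\pi(\rho)=\pi(\rho')$ for every live pair. Applied at final decisions, this shows that all moves held at a given final decision have the same payoff. So a strategy present that follows $\rho$ from $v$ earns $\pi(\rho)$ from $v$ on. Two distinct live routes from $v$ first differ at some decision, and their remainders form a live pair. Hence they also have the same payoff. Taking for $v$ each decision that no move precedes, we see that all strategies present tie. The rule is strictly improving. ■

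### A.2 Necessity

Take a strictly improving rule with $k$ observations, a decision $v$ and actions $a\neq b$. We show that $k+1\ge d(va)+d(vb)+2$.

**A family of tasks and states.** Choose strategies $s$ and $s'$ that hold $va$ and $vb$, attain $d(va)$ and $d(vb)$, and agree outside the subtree at $v$. We describe the side of $a$. The side of $b$ is treated in the same way.

As there is no fork, the non-final decisions after $va$ that $s$ can reach lie on one path. Let $v_1,\dots,v_m$ be, in order, those at which the move $e_j$ of $s$ is not free. Put $e_0=va$. Let $H$ be the set of final decisions after $va$ that $s$ can reach. Then
$$d(va)=m+|H| .$$
At each $v_j$ there is a continuing move $c_j\ne e_j$. Let $t_j$ be $s$ with $e_j$ replaced by $c_j$. We consider states made up of $s$, $s'$, the $t_j$ and their counterparts on the side of $b$.

After $c_j$, let nature move deterministically, giving probability zero to some decision in $C(c_j)$, and let the payoff be $0$. Let nature's probabilities, and the probabilities of the payoffs $0$ and $1$, vary freely in the part of the subtree at $v$ that $s$ or $s'$ can reach. Everywhere else, fix positive probabilities and zero payoffs.

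By Lemma 2, nobody begins or ceases to hold $c_j$. By Lemma 1, nobody adopts a move that is not already held. If we identify strategies that hold the same moves, the only flows are therefore an outflow $O$ from $s$ to $s'$ and an inflow $I$ from $s'$ to $s$. Put $\Phi=I-O$, and let $\pi_a,\pi_b$ be the payoffs of $s,s'$ from $v$ on. The change in average payoff is
$$q(v)\,\Phi\cdot(\pi_a-\pi_b)\ge0 .$$
By continuity, $\Phi=0$ whenever $\pi_a=\pi_b$.

On the other hand, $\Phi$ is not identically zero. Otherwise, let the shares of all strategies other than $s$ and $s'$ tend to zero in a task with $\pi_a\ne\pi_b$. At the limit state average payoffs would not rise. Nature's probabilities after the moves $c_j$ are irrelevant at that state and can be made positive. This contradicts strict improvement.

**Coordinates.** An *outcome* is an endnode with a payoff in $\{0,1\}$. Let $L_l$ be the set of outcomes that $s$ can generate and whose last move among $e_0,\dots,e_m$ is $e_l$. Each $L_l$ is nonempty, because a continuing move has at least two successors. The outcomes of $s$ through a given $u\in H$ all lie in one $L_l$. Let $h_l$ be the number of decisions in $H$ that belong to $L_l$ in this sense.

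Given that a random play passes $v$, let $X_\omega$ be the probability of $\omega\in\bigcup_lL_l$, and let $Z_j$ be the probability of passing $c_j$. These are the *$a$-variables*. Define the $b$-variables likewise. Any positive values of all variables that sum to one arise from a member of our family, as one sees by taking conditional probabilities at each node. The conditional probabilities of passing $e_j$ and $v_j$ are
$$M_j=\sum_{l\ge j}\sum_{\omega\in L_l}X_\omega+\sum_{l>j}Z_l\quad(j\ge0),\qquad S_j=M_j+Z_j\quad(j\ge1).$$
The share of $s$ is $M_0\prod_{j\ge1}M_j/S_j$. Given $v$, this strategy generates $\omega\in L_l$ with probability
$$\frac{X_\omega}{M_0}\prod_{1\le j\le l}\frac{S_j}{M_j}.\tag{5}$$

Whether a play reaches $v$, and what happens if it does not, is independent of which of our strategies is used. We may therefore draw all $k+1$ plays conditional on reaching $v$, and then replace each, with probability $1-q(v)$, by a play that misses $v$. Averaging the rule over these replacements and using (5) gives
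$$O=\sum_{l=0}^mO_l\prod_{j>l}\frac{M_j}{S_j}.\tag{6}$$
Here each $O_l$ is a homogeneous polynomial of degree $k+1$ with nonnegative coefficients. The inflow $I$ has the same form, with ratios that involve only $b$-variables. By homogeneity we may drop the condition that the variables sum to one.

For $u\in H$, let $J_u$ be the prime ideal generated by the variables of outcomes through $u$. A polynomial lies in $J_u$ if and only if each of its monomials contains such a variable. A switch between $s$ and $s'$ changes the move before $u$. By Lemma 2, the polynomials $O_l$ and their counterparts in $I$ lie in every $J_u$.

Scaling all $a$-variables by a common factor changes neither $\pi_a$, $\pi_b$ nor the ratios in (6). So each part of $\Phi$ that is homogeneous in the $a$-variables vanishes when $\pi_a=\pi_b$. Choose a nonzero part. Let it have degree $n$ in the $a$-variables, and hence degree $k+1-n$ in the $b$-variables. It suffices to prove
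$$n\ge m+|H|+1,\tag{7}$$
since the symmetric argument for the same part gives $k+1-n\ge d(vb)+1$.

Fix positive values of the $b$-variables at which this part is not identically zero, and put $\theta=\pi_b\in(0,1)$. From now on $\Phi$, $I$ and $O_l$ denote the chosen parts, as functions of the $a$-variables. Thus $I$ and the $O_l$ are homogeneous polynomials of degree $n$ with nonnegative coefficients, and they lie in every $J_u$. Define
$$W_0=O_0,\qquad W_j=W_{j-1}\frac{M_j}{S_j}+O_j ,$$
so that $\Phi=I-W_m$. A variable is *below* $v_j$ if its plays pass $v_j$.

**Step 1: balance when all payoffs tie.** For each endnode $z$ occurring in $\bigcup_l L_l$, substitute $X_{(z,1)}=\theta Y_z$ and $X_{(z,0)}=(1-\theta)Y_z$. Mark the results by a bar, keeping the symbols $M_j$, $S_j$ and $J_u$. Now $\pi_a=\theta$, so $\bar W_m=\bar I$ is a polynomial. Put
$$r_j=(m-j+1)+h_j+\dots+h_m,\qquad r_{m+1}=0 .$$
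We show by downward induction that, for $1\le j\le m$, the function $\bar W_{j-1}$ is a polynomial whose monomials all have degree at least $r_j$ in the variables below $v_j$.

We have $\bar W_{j-1}M_j=S_j(\bar W_j-\bar O_j)$, and $S_1\cdots S_{j-1}\bar W_{j-1}$ is a polynomial. The linear form $M_j$ divides none of $S_1,\dots,S_j$. It therefore divides $\bar W_j-\bar O_j$. Calling the quotient $V_j$, we obtain $\bar W_{j-1}=S_jV_j$.

The polynomial $S_1\cdots S_jV_j$ is a combination of $\bar O_0,\dots,\bar O_{j-1}$ with polynomial coefficients, so it lies in every $J_u$. No $S_i$ lies in $J_u$, since $S_i$ contains $Z_i$. Hence $V_j\in J_u$ for all $u\in H$.

At positive points, $0\le M_jV_j\le\bar W_j$. If $j<m$, multiply the variables below $v_{j+1}$ by $\tau$ and let $\tau\to0$. Then $\bar W_j$ is bounded by a multiple of $\tau^{r_{j+1}}$, while $M_j$ has a positive limit because $L_j\neq\emptyset$. So every monomial of $V_j$ has degree at least $r_{j+1}$ in these variables. For every $j\le m$, each monomial of $V_j$ also contains at least $h_j$ variables from $L_j$. The factor $S_j$ adds one more variable below $v_j$. This completes the induction.

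We transfer this bound to $W_l$. As the $O_i$ have nonnegative coefficients,
$$0\le W_l\le\min\{\theta,1-\theta\}^{-n}\,\bar W_l$$
at positive points, where $\bar W_l$ is evaluated at $Y_z=X_{(z,0)}+X_{(z,1)}$. The same scaling argument gives:

(∗) *If $l<m$ and $W_l$ is a polynomial, then each of its monomials has degree at least $r_{l+1}$ in the variables below $v_{l+1}$.*

**Step 2: the payoff difference divides the net flow.** Define
$$D_i=\sum_{\omega\in L_i}\big(\text{payoff}(\omega)-\theta\big)X_\omega,\qquad P_l=\sum_{i=0}^lD_i\prod_{1\le j\le i}S_j\prod_{i<j\le l}M_j .$$
By (5), $P_m=M_0\cdots M_m(\pi_a-\theta)$.

The linear forms $D_0,\dots,D_m,M_1,\dots,M_m,S_1,\dots,S_m$ are independent, so they can be completed to a system of coordinates. In these coordinates $P_m$ is linear in the $D_i$, and its coefficients are monomials with no common factor. Hence $P_m$ is irreducible. Near a positive point where all $D_i$ vanish, its zero set is the graph of $D_0$ over an open set of the other coordinates. Division with remainder in $D_0$ then shows that $P_m$ divides every polynomial that vanishes at its positive zeros.

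Let $l$ be the largest index such that $W_0,\dots,W_l$ are all polynomials. Then $S_{l+1}\cdots S_m\Phi$ is a nonzero homogeneous polynomial that vanishes when $\pi_a=\theta$. Therefore
$$S_{l+1}\cdots S_m\,\Phi=P_mR\tag{8}$$
for a nonzero homogeneous polynomial $R$.

The left side of (8) lies in every $J_u$, but $P_m$ lies in none. Indeed, some $\omega\in L_m$ does not pass $u$, because $e_m$ has at least two successors if $u$ follows it. At the unit vector of this $\omega$ we have $P_m=\text{payoff}(\omega)-\theta\ne0$. It follows that $R\in J_u$ for every $u\in H$.

**Step 3: counting degrees.** If $l=m$, then (8) gives $n=m+1+\deg R\ge m+1+|H|$, which is (7).

Let $l<m$. Since $W_{l+1}$ is not a polynomial, $S_{l+1}$ does not divide $W_l$. Modulo $S_{l+1}$, the left side of (8) equals $-W_lM_{l+1}\cdots M_m$, and $P_m$ equals $P_lM_{l+1}\cdots M_m$. Cancelling these factors gives
$$0\not\equiv W_l\equiv-P_lR\pmod{S_{l+1}} .\tag{9}$$

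Call a variable *early* if it is not below $v_{l+1}$. Reduction modulo $S_{l+1}$ amounts to substituting $Z_{l+1}=-M_{l+1}$, which respects the grading by degree in the early variables. It turns $P_l$ into a homogeneous polynomial of degree $l+1$ in the early variables alone. Every monomial of $R$ contains at least $h_0+\dots+h_l$ early variables.

By (9), some monomial of $W_l$ therefore has degree at least $l+1+h_0+\dots+h_l$ in the early variables. By (∗), the same monomial has degree at least $m-l+h_{l+1}+\dots+h_m$ in the others. Its total degree is $n$, so (7) holds. Since $v$, $a$ and $b$ were arbitrary, $k\ge\kappa$. ■
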